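# The Learning Curve of Distributionally Robust Probabilistic Prediction for Stable High-Dimensional Systems with Small Lipschitz Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust probabilistic prediction (DRPP) guards against errors in both the dynamics and the noise law of a nominal model. If the true dynamics never change, a predictor can also try to learn them. We determine, to leading order in the model error, how much learning can gain. The nominal model is any exponentially incrementally stable system on $\mathbb R^d$. The model error is a fixed unknown $\gamma$-Lipschitz map vanishing at the origin, and the noise is only known to have conditional second moment at most the identity. For small $\gamma$, for $d$ large in terms of $\gamma$, and for every horizon $T\ge d^6$, the minimax excess log loss per step is
$$\tfrac14\gamma^2\delta(T)^2+O(\gamma^{5/2}d).$$
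Here $\delta(T)^2$ is the mean squared distance in an optimal pairing of $T$ independent samples from the nominal stationary law. In the same regime, the excess loss keeps its initial leading value for exponentially many steps even when the noise is i.i.d. Under Gaussian noise, polynomially many steps reduce it by any fixed factor. For isotropic linear nominal models, the leading term is proportional to $1-\sqrt{1-T^{-2/d}}$.

## I. Introduction

### A. Background

A probabilistic predictor for a stochastic dynamical system issues a density for the next state and is scored by the logarithm of that density at the outcome. Xu and He [1] introduced DRPP to make this score robust to two errors at once. The drift may differ from the nominal drift, and the noise law is known only through its first two moments. When the drift is exact, their Gaussian predictor, Noise-DRPP, is optimal. Ignorance of the noise law then costs nothing beyond the Gaussian loss, because the Gaussian has the largest entropy for given moments.

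### B. Motivation

In [1], the system may choose a new drift at every step, and the predictor uses only the current state and input. A physical plant is usually one fixed system, and each transition reveals something about it. It is therefore natural to suspect that DRPP is too pessimistic, and that a learning predictor would soon remove most of the cost of the model error.

To settle this, one needs the minimax loss over all learning predictors as a function of the horizon. A convergence rate is not enough. The dimension-dependent constant in the rate decides whether learning has helped at all by a given time.

It turns out that the two ambiguities of DRPP interact. Gaussian noise spreads the state over a continuum, which forces a Lipschitz error to be close to a low-degree polynomial in the noise. An unknown noise law with the same moments can keep the state near a hidden finite set, on which a Lipschitz error can behave like fresh randomness.

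### C. Contributions

All results assume an exponentially incrementally stable nominal model, a small Lipschitz constant $\gamma$, and a dimension $d$ that is large in terms of $\gamma$.

- We find the minimax learning curve with its exact leading constant, for nonlinear nominal models and all $T\ge d^6$. The upper bound allows history-dependent noise with only two moments. The lower bound uses independent, centered, not identically distributed noise with identity covariance.
- We prove that one fixed system with i.i.d. noise already forces the full initial excess loss, to leading order, for $d\le T\le e^{\gamma^5d}$. Thus Gaussian noise is not least favorable once the dynamics must be learned.
- For linear nominal models, we deduce that no learning predictor improves on Noise-DRPP at leading order over these horizons. We also give the curve in closed form.

The results are information-theoretic. The predictor that attains the curve is explicit but is not computationally efficient.

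### D. Organization

Sections II and III cover earlier work and standard tools, and Section IV formulates the problem. Section V states the main theorem and studies the matching distance. Sections VI and VII give the upper and lower bounds. Section VIII treats linear models and Gaussian noise, and Section IX concludes. The longer proofs are in the appendices.

## II. Related Work

*a) Robust prediction.* The link between minimax log loss and maximum entropy is due to Topsøe [2] and Grünwald and Dawid [3]. Xu and He [1] combine the log score with the moment sets of Delage and Ye [4] and with stagewise ambiguity in the sense of Iyengar [5]. We keep their score and their noise ambiguity. We require the drift error to be fixed and Lipschitz, and we allow the predictor to learn. None of their theorems is used below.

*b) Learning nonlinear dynamics.* Ziemann, Sandberg and Matni [6] obtain nonparametric rates from a single trajectory of a stable system. Ziemann and Tu [7] sharpen the treatment of dependence, and Wang and Tyagi [8] consider switched systems. These results, like the classical rates for independent data [9], [10], describe the dependence on the sample size up to constants. Exact minimax constants are known for certain classes, notably ellipsoids [11]. We know of no earlier exact constant for Lipschitz dynamics when $\log T$ is comparable to $d$.

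*c) Lipschitz regression and transport.* Zaichyk et al. [12] apply Kirszbraun's theorem to vector-valued regression. Adcock, Griebel and Maier [13] study Hermite approximation of Lipschitz maps under Gaussian measures, and Proposition 2 adapts that standard technique. Our upper bound uses the leave-one-out principle of Haussler, Littlestone and Warmuth [14] and the idea of sample compression [15]. The Gaussian formula in Proposition 1 is an instance of information-constrained optimal transport [16]. The two propositions serve to evaluate and interpret the main theorem.

## III. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. Differential entropy, mutual information, relative entropy and the quadratic Wasserstein distance are denoted by $h$, $I(\cdot\,;\cdot)$, $D(\cdot\|\cdot)$ and $W_2$. Logarithms are natural, and $H=\frac d2\log(2\pi e)$.

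Positive constants $c,C,C_1,\dots$ depend only on the stability parameters $(K,a)$ of Assumption 1. We always take $0<\gamma\le\gamma_*(K,a)$ and $d\ge d_*(K,a,\gamma)$. The symbol $o(1)$ refers to $d\to\infty$ with $(K,a,\gamma)$ fixed, uniformly in the horizon and the nominal model.

### A. Concentration

Let $Z$ consist of finitely many independent blocks. Each block is a standard Gaussian vector, a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$, or $\sqrt d$ times a Haar matrix in $SO(d)$. Then every real 1-Lipschitz function $\psi$ of $Z$ satisfies, for $t\ge0$,
$$\mathbb Ee^{t(\psi-\mathbb E\psi)}\le e^{Ct^2},\qquad \mathbb P(|\psi-\mathbb E\psi|>t)\le2e^{-ct^2}.\tag{1}$$
See [17], [18]. We call a law *concentrated* if (1) holds for any number of independent samples from it. This property passes to $C$-Lipschitz images and to $L^2$ limits.

### B. Lipschitz Extension

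By Kirszbraun's theorem [19], a $\gamma$-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a $\gamma$-Lipschitz extension to $\mathbb R^d$. For the random maps below, the extension can be chosen measurably: enumerate a countable dense set and assign to each point in turn the admissible value of least norm.

## IV. Problem Formulation

### A. System and Predictor Model

The system is
$$x_{k+1}=\bar f(x_k)+\phi(x_k)+w_k,\qquad x_0=0,\quad 0\le k<T.$$
The nominal map $\bar f$ is known, and the model error $\phi$ is unknown. A fixed feedback policy is absorbed into both maps. Coordinates are chosen so that the bound on the noise second moment is the identity, and Lipschitz constants refer to these coordinates.

**Assumption 1 (Exponential incremental stability).** We have $\bar f(0)=0$. There are $K\ge1$ and $a\in(0,1)$ such that any two solutions of $x_{k+1}=\bar f(x_k)+v_k$ satisfy
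$$|x_k-x_k'|\le Ka^k|x_0-x_0'|+K\sum_{j<k}a^{k-1-j}|v_j-v_j'|.\tag{2}$$

This is the exponential form of incremental input-to-state stability [20]. It covers contractions fixing the origin and Schur stable linear maps.

Let $X_L(v_1,\dots,v_L)$ be the nominal state reached from $0$ under $L$ inputs. By (2), this map is $C$-Lipschitz. For independent standard Gaussian $g_j$, the vectors $X_L(g_{-L},\dots,g_{-1})$ converge in $L^2$ with error at most $Ca^L\sqrt d$. The law $\mu$ of the limit is the *nominal stationary law*. It is concentrated and has second moment at most $Cd$. Its covariance is denoted by $\Lambda$.

A predictor is any sequence of conditional densities $\hat p_k(\cdot\mid x_{0:k})$, or equivalently a joint density $q$ of the trajectory. Define the residuals
$$\nu_k=x_{k+1}-\bar f(x_k)=\phi(x_k)+w_k.$$
The map $\nu_{0:T-1}\mapsto x_{1:T}$ is a volume-preserving, $C$-Lipschitz bijection. We may therefore regard $q$ as a density of $\nu$. Noise-DRPP corresponds to the standard Gaussian density $q_0$.

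### B. Ambiguity Set

**Definition 1 (Fixed-system ambiguity sets).** In each of the following sets, $\phi$ ranges over the $\gamma$-Lipschitz maps with $\phi(0)=0$.

- $\mathfrak P^{\rm ad}$: the noise satisfies $\mathbb E[w_kw_k^\top\mid w_{0:k-1}]\preceq I$.
- $\mathfrak P^{\rm ind}$: the $w_k$ are independent and centered, with covariance $I$.
- $\mathfrak P^{\rm iid}$: the $w_k$ are, in addition, identically distributed.
- $\mathfrak P^{\rm gau}$: the $w_k$ are i.i.d. $\mathcal N(0,I)$.

With zero nominal mean and the above normalization, the noise sets of [1] lie between the first two. This holds for any mean tolerance and any feasible lower moment bound, whether or not the noise law may depend on the state.

The true system also satisfies (2), with $a$ replaced by $a+K\gamma\le(1+a)/2$. Indeed, let $U_k$ be the right side of (2) for the inputs $\phi(x_j)+v_j$. Then $U_{k+1}\le(a+K\gamma)U_k+K|v_k-v_k'|$. In particular,
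$$\mathbb E|x_k|^2\le Cd\quad\text{throughout }\mathfrak P^{\rm ad}.\tag{3}$$

### C. Problem in Interest

The *excess loss* of $q$ on a given system is
$$\mathcal E(q)=-\tfrac1T\mathbb E\log q(\nu)-H.$$
It is taken to be $+\infty$ if the positive part of the loss is not integrable. The *price of ambiguity* is
$$\Pi_T^\bullet=\inf_q\ \sup_{\mathfrak P^\bullet}\ \mathcal E(q).$$
We have $0\le\Pi_T^{\rm gau}\le\Pi_T^{\rm iid}\le\Pi_T^{\rm ind}\le\Pi_T^{\rm ad}$. If $\phi$ were known, all four prices would be zero.

## V. Main Methodology

### A. Matching Distance

For even $n$ and $y_1,\dots,y_n\in\mathbb R^d$, let
$$M(y)=\min_\sigma\Big(\frac1n\sum_{i=1}^n|y_i-y_{\sigma(i)}|^2\Big)^{1/2},$$
where $\sigma$ ranges over perfect matchings of the indices.

**Definition 2 (Matching distance).** For a law $\rho$, let $\delta_\rho(n)=\|M(Y_1,\dots,Y_n)\|_2$, where the $Y_i$ are i.i.d. with law $\rho$. Put $\delta(T)=\delta_\mu(2\lfloor T/2\rfloor)$.

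The function $\delta$ depends only on the nominal model.

**Lemma 1.** Let $n$ be even and $N\ge n$. In ii) and iii), let $\rho$ be concentrated.

i) $|\delta_\rho(n)-\delta_{\rho'}(n)|\le2W_2(\rho,\rho')$.

ii) Let $Y_1,\dots,Y_N$ each have law $\rho$. Let $\mathcal S$ be a deterministic family of $n$-subsets, on each of which the $Y_i$ are independent. For $u\ge1$, with probability at least $1-e^{-u}$,
$$M(Y_S)\ge\delta_\rho(n)-C\sqrt{u+\log(eN/n)}\quad\text{for all }S\in\mathcal S.$$

iii) If $N$ is even, then $|\delta_\rho(N)-\delta_\rho(n)|\le C\sqrt{\log(eN/n)}$.

iv) $d\,n^{-2/d}\le\delta(n)^2\le2\operatorname{tr}\Lambda$.

*Proof.* The function $M$ is $2/\sqrt n$-Lipschitz, which gives i) by coupling. By (1), we have $\mathbb EM\ge\delta_\rho(n)-C$ and $\mathbb P(M\le\mathbb EM-t)\le2e^{-cnt^2}$. A union bound over at most $(eN/n)^n$ sets gives ii).

For iii), take $N$ independent samples. The cheapest $n/2$ pairs of their optimal matching form a set $S$ with $M(Y_S)\le M(Y)$. Integrating ii) yields
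$$\delta_\rho(N)\ge\delta_\rho(n)-C\sqrt{\log(eN/n)}.$$
Conversely, choose a multiple $N'$ of $n$ in $[N,2N]$. Matching within groups of size $n$ gives $\delta_\rho(N')\le\delta_\rho(n)$. The preceding inequality gives $\delta_\rho(N)\le\delta_\rho(N')+C$.

A fixed matching gives the upper bound in iv). For the lower bound, take $n$ independent samples from $\mu$ and a uniformly chosen optimal matching $\sigma$. The pair $(X,X')=(Y_1,Y_{\sigma(1)})$ has both marginals equal to $\mu$, and its law is at most $(n-1)\mu\otimes\mu$. Hence
$$\mathbb E|X-X'|^2=\delta(n)^2,\qquad I(X;X')\le\log n.\tag{4}$$
Since $X$ contains an independent standard Gaussian summand, $h(X)\ge H$. Also $h(X\mid X')\le H+\frac d2\log(\delta(n)^2/d)$. These bounds and (4) prove the claim. ∎

### B. The Learning Curve

**Theorem 1 (Learning curve).** Let Assumption 1 hold, with $0<\gamma\le\gamma_*(K,a)$ and $d\ge d_*(K,a,\gamma)$.

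i) For every $T\ge d^6$,
$$\frac{\gamma^2}4\delta(T)^2-C\gamma^{5/2}d\ \le\ \Pi_T^{\rm ind}\ \le\ \Pi_T^{\rm ad}\ \le\ \frac{\gamma^2}4\delta(T)^2+C\gamma^3d.$$

ii) For $d^6\le T\le e^{\gamma^5d}$, each of $\Pi_T^{\rm iid}$, $\Pi_T^{\rm ind}$ and $\Pi_T^{\rm ad}$ is within $C\gamma^3d$ of $\frac{\gamma^2}2\operatorname{tr}\Lambda$.

*Proof.* Combine Theorems 2, 3 and 4 below with Lemma 1 iv). ∎

**Remark 1.** By Lemma 1 iv), the relative error in i) is at most $C\sqrt\gamma\,T^{2/d}$. So for any fixed $r$, the formula is asymptotically exact throughout $d^6\le T\le e^{rd}$, as $d\to\infty$ and then $\gamma\to0$. It does not give the rate as $T\to\infty$ with $d$ and $\gamma$ fixed.

## VI. Upper Bound on the Price

### A. Regression by Matching

Copying the label of a matched neighbor gives squared error at most $\gamma^2\delta^2$. The sharp constant requires half of this, which the following rule achieves.

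Let $s$ be even and $n=ds$. Given $y_1,\dots,y_n$, split the indices uniformly at random into $d$ groups of size $s$. Match each group optimally, breaking ties uniformly. Let $W$ be the expected permutation matrix of this matching, and put
$$V=\tfrac12(W+W^2).$$
Given a query $y_1$ and labeled points $(y_j,u_j)_{j=2}^n$, the *matching rule* returns $\sum_{j\ge2}V_{1j}u_j$.

**Lemma 2.** Let $Y_1,\dots,Y_n$ be i.i.d. with any law $\rho$ on the ball of radius $d$. Let $\phi$ be as in Definition 1, and suppose $|u_j-\phi(Y_j)|\le1$. Then
$$\Big\|\sum_{j\ge2}V_{1j}u_j-\phi(Y_1)\Big\|_2\le\frac\gamma{\sqrt2}\,\delta_\rho(s)+2.$$

*Proof.* The matrix $W$ is symmetric and doubly stochastic. Its diagonal is zero, and its entries are at most $(s-1)/(n-1)\le1/d$. Thus $V$ is stochastic and $V_{11}\le1/(2d)$. For $t\in[-1,1]$,
$$\Big(1-\frac{t+t^2}2\Big)^2=(1-t)\Big(1-\frac{t^2(3+t)}4\Big)\le1-t.$$
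Hence $(I-V)^2\preceq I-W$. If $U$ is the matrix with rows $\phi(Y_i)$, then
$$|(I-V)U|^2\le\frac12\sum_{i,j}W_{ij}|\phi(Y_i)-\phi(Y_j)|^2\le\frac{\gamma^2}2\sum_{i,j}W_{ij}|Y_i-Y_j|^2.$$
The last sum has expectation $n\delta_\rho(s)^2$. The construction commutes with permutations of the indices. So the first row of $(I-V)U$ has $L^2$ norm at most $\gamma\delta_\rho(s)/\sqrt2$. Removing the term $V_{11}\phi(Y_1)$ changes the estimate by at most $1/2$, and perturbing the labels changes it by at most $1$. ∎

### B. Match-DRPP

Let $T\ge d^6$, $s=2\lfloor T/d^6\rfloor$ and $n=ds$. Define $[x]$ by projecting $x$ onto the ball of radius $d$ and rounding each coordinate toward zero to a multiple of $1/d$. Let $\Gamma$ be the resulting finite grid.

Let $\mathcal G$ consist of the maps that apply the matching rule to the query $[x]$, one for each choice of $(y_j,u_j)_{j=2}^n$ in $\Gamma\times\Gamma$. Since $|\Gamma|\le(2d^2+1)^d$,
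$$\sup_x|g(x)|\le d\quad(g\in\mathcal G),\qquad \log|\mathcal G|\le CTd^{-4}\log d.\tag{5}$$

For a trajectory, let $\hat\rho$ be the empirical law of $x_0,\dots,x_{T-1}$, and set
$$\tau=\Big(\frac1T\sum_{k<T}(|x_k|-d)_+^2\Big)^{1/2},\qquad F=\delta_{\hat\rho}(s)+4\tau,\qquad F_0=\mathbb E_{q_0}F.$$
By Lemma 1 i), $F$ is a $C/\sqrt T$-Lipschitz function of $\nu$. By (1), there is $c_1>0$ with
$$\mathbb E_{q_0}\exp\big(c_1T(F-F_0)_+^2\big)\le2.\tag{6}$$

**Algorithm 1 (Match-DRPP).**

1. Form the mixture $q_1=|\mathcal G|^{-1}\sum_{g\in\mathcal G}\prod_{k<T}\mathcal N(\nu_k;g(x_k),I)$.
2. Form the density $q_2\propto q_0\exp\big(c_1T(F-F_0)_+^2\big)$.
3. At each step, output the conditional density of the next state under $q=(q_1+q_2)/2$.

The first component learns the model error when the visited states can be matched cheaply. The noise law may arrange the states so that matching is expensive. Such trajectories are very rare under the nominal model, and the second component gains score on them. The algorithm does not use $\gamma$.

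**Theorem 2 (Match-DRPP).** Under the hypotheses of Theorem 1 and for $T\ge d^6$, every system in $\mathfrak P^{\rm ad}$ satisfies
$$\mathcal E(q)\le\tfrac14\gamma^2\delta(T)^2+C\gamma^3d.$$

The proof is in Appendix A.

## VII. Lower Bounds on the Price

### A. Noise Near a Hidden Finite Set

We draw a system at random before time zero. Let $\Theta=(\Theta_j)_{j\le dT}$, where $\Theta_j=(O_j,O_j')$ and all matrices are independent and Haar distributed in $SO(d)$.

A *letter* is a triple $\omega=(j,i,\pm)$. Let $\xi(\omega)$ be $\pm\sqrt d$ times column $i$ of $O_j$. Define its *shadow* $\xi'(\omega)$ in the same way from $O_j'$. At time $k$, an independent letter $\omega_k$ is drawn uniformly subject to $j\in\mathcal J_k$. There are two modes:

- In the *independent mode*, $\mathcal J_k=\{kd+1,\dots,kd+d\}$.
- In the *i.i.d. mode*, $\mathcal J_k=\{1,\dots,dT\}$.

With $\eta=d^{-1/4}$ and independent standard Gaussian vectors $g_k,g_k',g_k''$, put
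$$\zeta_k=\sqrt{1-2\eta^2}\,\xi(\omega_k)+\eta g_k,\qquad \zeta_k'=\sqrt{1-2\eta^2}\,\xi'(\omega_k)+\eta g_k',\qquad w_k=\zeta_k+\eta g_k''.$$
Given $\Theta$, the $w_k$ are independent and centered, with covariance exactly $I$. In the second mode they are i.i.d.

Let $\Xi$ be a further independent variable with finitely many values. We will choose an admissible $\phi$, measurable in $(\Theta,\Xi)$, with
$$\sup_x|\phi(x)|\le B:=\frac{2K\gamma\sqrt d}{1-a}\le\sqrt d.\tag{7}$$

Write $\Phi=(\phi(x_k))_{k<T}$. A *reference drift* is a square-integrable sequence $b_k=b_k(\Xi,\zeta'_{0:k-1})$. Let $b^\circ$ be the same sequence with the $\zeta_k'$ replaced by independent standard Gaussians. Let $b^{\circ\circ}$ be an independent copy of $b^\circ$.

**Lemma 3 (Entropy transfer).** In the independent mode,
$$\Pi_T^{\rm ind}\ge\frac1T\Big[\tfrac12\mathbb E|\Phi|^2-\mathbb E|\Phi-b|^2-\log\mathbb Ee^{\langle b^\circ,b^{\circ\circ}\rangle}\Big]-C\sqrt d.$$
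In the i.i.d. mode, the same bound holds for $\Pi_T^{\rm iid}$.

The proof is in Appendix B. It shows that the hidden noise is nearly as unpredictable as Gaussian noise, although $\phi$ depends on the hidden set.

### B. Unlearnable Model Errors

Let $L=\lceil\log(1/\gamma)/\log(1/a)\rceil$, so that $a^L\le\gamma$. For $k\ge L$, put
$$Y_k=X_L\big(\xi(\omega_{k-L}),\dots,\xi(\omega_{k-1})\big).$$
Apply (2) from time $k-L$, and bound $|x_{k-L}|$ by (2) as well. With (7), this gives
$$|x_k-Y_k|\le C\gamma\sqrt d+C\sum_{j<k}a^{k-1-j}|w_j-\xi(\omega_j)|.$$
The sum has $L^2$ norm at most $C\eta\sqrt d$. Hence there is $r_0=C_1\gamma\sqrt d$ such that, for every choice of $\phi$ obeying (7),
$$\|x_k-Y_k\|_2\le r_0,\qquad \mathbb P(|x_k-Y_k|>r_0)=o(1).\tag{8}$$
It therefore suffices to prescribe $\phi$ near the finitely many possible values of $Y_k$.

Let $\rho$ be the law of $X_L$ at $L$ independent uniform points on the sphere of radius $\sqrt d$. It is concentrated. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-\sqrt d)^2\le2$, so radial coupling gives
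$$W_2(\rho,\mu)\le C\gamma\sqrt d.\tag{9}$$

**Theorem 3 (Independent noise).** Under the hypotheses of Theorem 1 and for $T\ge d$,
$$\Pi_T^{\rm ind}\ge\tfrac14\gamma^2\delta(T)^2-C\gamma^{5/2}d.$$

The proof is in Appendix C. After a few deletions, the states reachable at well-separated times are at distance about $\delta(T)$ or more. One Lipschitz map can therefore assign them nearly orthogonal values of norm about $\gamma\delta(T)/\sqrt2$.

**Theorem 4 (I.i.d. noise).** Under the hypotheses of Theorem 1 and for $d\le T\le e^{\gamma^5d}$,
$$\Pi_T^{\rm iid}\ge\tfrac12\gamma^2\operatorname{tr}\Lambda-C\gamma^3d.$$

The proof is in Appendix D. Here $\phi$ sends the state generated by a sequence of letters to about $\gamma$ times the centered state generated by their shadows.

## VIII. Examples

### A. Linear Nominal Models

Let $\bar f(x)=Ax$. Then $\mu=\mathcal N(0,\Lambda)$ with $\Lambda=A\Lambda A^\top+I$. With $\lambda_i$ the eigenvalues of $\Lambda$, define
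$$\Delta(T)=\min\Big\{2\sum_i\lambda_i(1-t_i):\ t_i\in[0,1),\ -\tfrac12\sum_i\log(1-t_i^2)\le\log T\Big\}.$$

**Proposition 1.** For $T\ge2$, we have $\sqrt{\Delta(T)}\le\delta(T)\le\sqrt{\Delta(T)}+Cd^{1/4}$.

The proof is in Appendix E. If $A$ is $a$ times an orthogonal matrix, Theorem 1 i) becomes
$$\Pi_T^{\rm ad}=\frac{\gamma^2d}{2(1-a^2)}\Big(1-\sqrt{1-T^{-2/d}}\Big)+O(\gamma^{5/2}d),\qquad T\ge d^6.$$
The leading term falls to half its initial value at $T=(4/3)^{d/2}$.

**Corollary 1 (Noise-DRPP).** Under the hypotheses of Theorem 1, let $\bar f$ be linear and $d\le T\le e^{\gamma^5d}$. Then
$$\sup_{\mathfrak P^{\rm ad}}\mathcal E(q_0)\le\Pi_T^{\rm iid}+C\gamma^3d.$$

*Proof.* The conditional mean of $w_k$ has norm at most $1$. The centered noises are uncorrelated and have covariance at most $I$. With (3), this gives $\|x_k\|_2\le\sqrt{\operatorname{tr}\Lambda}+C\gamma\sqrt d$. Therefore
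$$\mathcal E(q_0)\le\frac1T\sum_k\mathbb E\Big[\tfrac12|\phi(x_k)|^2+|\phi(x_k)|\Big]\le\tfrac12\gamma^2\operatorname{tr}\Lambda+C\gamma^3d.$$
Now apply Theorem 4. ∎

This upper estimate uses only $|\phi(x)|\le\gamma|x|$, so it also covers the time-varying adversary of [1] with that radius. At leading order and over these horizons, that adversary is no stronger than one fixed Lipschitz system with i.i.d. noise.

### B. Gaussian Noise

**Proposition 2.** Under the hypotheses of Theorem 1, for every integer $1\le m\le d$ and every $T\ge d^{2m+1}$,
$$\Pi_T^{\rm gau}\le C\gamma^2d/m+1.$$

The proof is in Appendix F. Since $\operatorname{tr}\Lambda\ge d$, Theorem 4 gives $\Pi_T^{\rm iid}\ge\gamma^2d/3$ for $d\le T\le e^{\gamma^5d}$. Replacing Gaussian noise by an unknown i.i.d. law with the same mean and covariance thus raises the learning time from polynomial to exponential in $d$.

## IX. Conclusion

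For stable nominal models in high dimension, we determined the minimax price of a small fixed Lipschitz model error to leading order, for horizons $T\ge d^6$. It equals $\gamma^2/4$ times the squared matching distance of the nominal stationary law. The exponentially slow learning comes from the joint ambiguity of drift and noise law, and it disappears when the noise is known to be Gaussian.

Three questions remain open: the curve when $\gamma$ is not small, the curve for i.i.d. noise at larger exponential horizons, and an efficient predictor attaining the curve.

## Appendix A. Proof of Theorem 2

*Step I: $F_0\le\delta(T)+C\sqrt{\log d}$.* Under $q_0$, the trajectory is nominal and the noise is Gaussian. Let $L'=\lceil\log d/\log(1/a)\rceil$, and draw independent uniform times $k_1,\dots,k_s$. Call $i$ good if $k_i\ge L'$ and $|k_i-k_j|\ge L'$ for all $j\ne i$. An index is bad with probability at most $2L's/T\le1/d$.

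Condition on the times. For good $i$, let $Z_i$ be the stationary state driven by the $L'$ noises preceding $k_i$ and by a fresh independent remote past. Then $\|x_{k_i}-Z_i\|_2\le C$. For bad $i$, let $Z_i$ be a fresh sample from $\mu$, so that $\|x_{k_i}-Z_i\|_2\le C\sqrt d$.

The $Z_i$ are i.i.d. with law $\mu$. The Lipschitz property of $M$ gives $\|\delta_{\hat\rho}(s)\|_2\le\delta(s)+C$. Also $\mathbb E\tau^2\le\max_k\mathbb E|x_k|^4/d^2\le C$. Lemma 1 iii) finishes this step.

*Step II: Compression of a trajectory.* Fix any trajectory. Apply Lemma 2 to the empirical law of the points $[x_k]$, with labels $[\phi(y)]$. This law is within $\tau+1$ of $\hat\rho$ in $W_2$. Some choice of the $n-1$ labeled points does at least as well as the average. Replacing $\phi([x_k])$ by $\phi(x_k)$ adds at most $\gamma(\tau+1)$ to the root mean square error. Hence there is $g^*\in\mathcal G$, depending on the trajectory, with
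$$R:=\Big(\frac1T\sum_k|\phi(x_k)-g^*(x_k)|^2\Big)^{1/2}\le\frac{\gamma F}{\sqrt2}+C.\tag{10}$$

*Step III: Loss of $q_1$.* Fix a system in $\mathfrak P^{\rm ad}$. Write $w_k=\bar w_k+\tilde w_k$, where $\bar w_k$ is the conditional mean. Then $|\bar w_k|\le1$.

For fixed $g$, the variables $z_k=-\langle\tilde w_k,g(x_k)\rangle$ are martingale differences. By (5), their conditional variance is at most $d^2$, and $z_k^2\le d^2|\tilde w_k|^2$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$, used as in [21], gives
$$\mathbb E\exp\Big(t\sum_kz_k-\frac{t^2d^2}2\sum_k(|\tilde w_k|^2+1)\Big)\le1.$$
Sum over $g$, apply Jensen's inequality, and take $t=d^{-3}$. By (5),
$$\frac1T\mathbb E\max_{g\in\mathcal G}\sum_k-\langle\tilde w_k,g(x_k)\rangle\le\frac{\log|\mathcal G|}{tT}+td^3\le C.$$

Keep only the term $g^*$ in $q_1$ and expand $|w_k+\phi(x_k)-g^*(x_k)|^2$. We have $\mathbb E|w_k|^2\le d$ and $\mathbb E\langle\tilde w_k,\phi(x_k)\rangle=0$. The terms containing $\bar w_k$ contribute at most $\mathbb ER$. By (3), $\mathbb EF^2\le Cd$. Therefore (10) gives
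$$\mathcal E(q_1)\le\tfrac12\mathbb ER^2+\mathbb ER+C\le\tfrac14\gamma^2\mathbb EF^2+C\sqrt d.\tag{11}$$

*Step IV: Combining the components.* By (3), $\mathcal E(q_0)\le C\gamma^2d$. With (6), this yields
$$\mathcal E(q_2)\le C\gamma^2d-c_1\mathbb E(F-F_0)_+^2.$$
So either $\mathcal E(q_2)\le0$, or $\|F\|_2\le F_0+C\gamma\sqrt d$. In the second case, Step I, (11) and $\delta(T)\le C\sqrt d$ give $\mathcal E(q_1)\le\frac14\gamma^2\delta(T)^2+C\gamma^3d$. Finally,
$$\mathcal E(q)\le\min\{\mathcal E(q_1),\mathcal E(q_2)\}+(\log2)/T.\qquad∎$$

## Appendix B. Proof of Lemma 3

All expectations and entropies here include the random choice of the system.

*Step I: The past reveals little about the next noise.* Put $e_k=\phi(x_k)+\eta g_k''$, so that $\nu_k=e_k+\zeta_k$. Define
$$S_k=(\Xi,e_{0:k},\zeta_{0:k-1},\zeta'_{0:k-1}),\qquad S=(\Xi,e_{0:T-1},\zeta_{0:T-1},\zeta'_{0:T-1}).$$
Reveal $S$ in the order $\Xi,e_0,\zeta_0,\zeta_0',e_1,\dots$. Each of the $3T$ vectors is a signal of norm at most $\sqrt d$ plus fresh $\mathcal N(0,\eta^2I)$ noise. It therefore adds at most $d/(2\eta^2)$ to the information about $\Theta$. Since the $\Theta_j$ are independent,
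$$\sum_jI(\Theta_j;S)\le I(\Theta;S)\le\tfrac32Td^{3/2}.$$

The triple $(\omega_k,g_k,g_k')$ is independent of $(\Theta,S_k)$. Conditioning on the index $j$ of $\omega_k$ and using data processing gives
$$I(\zeta_k,\zeta_k';S_k)\le\frac1{|\mathcal J_k|}\sum_{j\in\mathcal J_k}I(\Theta_j;S).$$
In both modes, each $j$ receives total weight $1/d$ when we sum over $k$. Hence
$$\sum_kI(\zeta_k,\zeta_k';S_k)\le\tfrac32T\sqrt d.\tag{12}$$

*Step II: Entropy of the noise.* The vector $\xi(\omega_k)$ is uniform on the sphere. Radial coupling with a Gaussian and convexity of relative entropy give
$$D\big(\zeta_k\,\|\,\mathcal N(0,(1-\eta^2)I)\big)\le\eta^{-2}.$$
These two laws have the same covariance, so $h(\zeta_k)\ge H-C\sqrt d$. The vectors $\zeta_k$ and $\zeta_k'$ are independent and have the same law. The chain rule, conditioning on $S_k$, and (12) now give
$$h(\nu,\zeta'\mid\Xi)\ge\sum_kh(\zeta_k,\zeta_k'\mid S_k)\ge T(2H-C\sqrt d).\tag{13}$$

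*Step III: Comparison with the reference drift.* Let $P$ be the law of $(\Xi,\nu,\zeta')$. Under a second law $P^\circ$, let $\Xi$ have the same distribution, let the $\zeta_k'$ be independent standard Gaussians, and let $\nu_k$ be $b_k$ plus fresh standard Gaussian noise.

Under $P$, the noise $w_k$ is centered with covariance $I$, given the system and all earlier randomness. Thus
$$\mathbb E|\nu-b|^2=Td+\mathbb E|\Phi-b|^2,\qquad \mathbb E|\nu|^2=Td+\mathbb E|\Phi|^2.$$
Let $p$ and $p^\circ$ be the densities of $\nu$ under the two laws. By (13) and $\mathbb E|\zeta'|^2\le Td$,
$$\begin{aligned}D(p\|p^\circ)\le D(P\|P^\circ)&=-h(\nu,\zeta'\mid\Xi)+Td\log2\pi+\tfrac12\mathbb E|\nu-b|^2+\tfrac12\mathbb E|\zeta'|^2\\&\le\tfrac12\mathbb E|\Phi-b|^2+CT\sqrt d.\end{aligned}$$

Apply the variational inequality $\mathbb E_p\psi\le D(p\|p^\circ)+\log\mathbb E_{p^\circ}e^\psi$ to $\psi=\log(p^\circ/q_0)$. A Gaussian integral then gives
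$$D(p\|q_0)\le2D(p\|p^\circ)+\log\int\frac{(p^\circ)^2}{q_0}=2D(p\|p^\circ)+\log\mathbb Ee^{\langle b^\circ,b^{\circ\circ}\rangle}.$$
Moreover, $h(\nu)=TH+\frac12\mathbb E|\Phi|^2-D(p\|q_0)$.

The worst-case total loss of any predictor is at least its average over the random system. By Gibbs' inequality, that average is at least $h(\nu)$. Combining these bounds proves the lemma. ∎

## Appendix C. Proof of Theorem 3

Use the independent mode. Put $r=\delta(T)-C_2\gamma\sqrt d$, with $C_2$ large. If $r\le2r_0$, the theorem follows from $\Pi_T^{\rm ind}\ge0$. Assume $r>2r_0$.

*Step I: Separating the reachable states.* For $L\le k<T$, the *cloud at time $k$* is the indexed family of the $N_0=(2d^2)^L$ possible values of $Y_k$. As a function of $\Theta$, each point has law $\rho$. Points whose times are pairwise at least $L$ apart are independent. We make three deletions.

(a) Join two points if their times differ by at least $L$ and their distance is less than $r$. Delete the vertices of a maximal matching of this graph. No edge survives.

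To count these deletions, put $n=2\lceil T/(8Ld)\rceil$. By Lemma 1 and (9), with probability at least $1-1/d$, every set of $n$ points with times pairwise at least $L$ apart has
$$M\ge\delta_\rho(n)-C\sqrt{L\log d}\ge r.$$
Suppose that, on this event, the matching had at least $N_0T/(2d)$ edges. Select edges greedily, each time discarding all edges with an endpoint less than $L$ time steps from a selected endpoint. Each selection discards at most $4LN_0$ edges, so at least $n/2$ edges can be selected. Their $n$ endpoints have $M<r$, a contradiction. The expected number of deleted points is therefore at most $2N_0T/d$.

(b) Delete a point at time $k$ if it lies within $\sqrt d/2$ of a point at a time in $(k-L,k)$. The last input of $X_L$ enters additively. It is uniform on the sphere and independent of the other inputs and of all earlier clouds. So a given point is deleted with probability at most $2LN_0e^{-cd}=o(1)$.

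(c) Delete points of norm less than $r/\sqrt2$. By Lemma 1 iv), (1) and (9), a point has expected norm at least $\delta(T)/\sqrt2-C\gamma\sqrt d$. For large $C_2$, it is deleted with probability at most $2e^{-c\gamma^2d}=o(1)$.

Call time $k$ *successful* if $k\ge L$, the realized point $Y_k$ survives, and $|x_k-Y_k|\le r_0$. The letters are uniform and independent of $\Theta$. By (8) and $T\ge d$, the expected fraction of unsuccessful times is $o(1)$ for any $\phi$ obeying (7).

*Step II: The reference drift.* Put
$$\ell=\lceil1/\gamma\rceil,\qquad\epsilon=C_3\sqrt\gamma,\qquad\beta=\frac{\gamma(r-2r_0)}{\sqrt{2+2\epsilon}},\qquad N_1=\lceil e^{\beta^2\ell}\rceil.$$
We have $\beta\le\gamma\sqrt{\operatorname{tr}\Lambda}\le B$. Hence $\log N_1\le C\gamma d$, with $C$ independent of $C_3$. For large $C_3$, we get $2N_1^2e^{-c\epsilon^2d}<1$. By (1), there are then unit vectors $v_1,\dots,v_{N_1}$ with $|\langle v_i,v_j\rangle|\le\epsilon$ for $i\ne j$.

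Divide time into blocks of length $\ell$. Let $\Xi$ consist of one independent uniform index $\Xi_i\le N_1$ for each complete block. For $k=i\ell+j$ with $0\le j<\ell$, set
$$b_k=\beta\theta_jv_{\Xi_i},\qquad\theta_j=\min\Big\{1,\frac j{C_4L},\frac{\ell-j}{C_4L}\Big\}.$$
Set $b_k=0$ in the last incomplete block. Any two of these vectors differ by at most $\beta\sqrt{2+2\epsilon}$. Consecutive ones differ by at most $\beta/(C_4L)$.

*Step III: One Lipschitz map.* Define $\phi=b_k$ on the balls of radius $r_0$ around the surviving points at time $k$, and put $\phi(0)=0$. Balls from the same time carry the same value. The remaining cases are as follows.

- Balls whose times differ by at least $L$ are at distance at least $r-2r_0$. Their values differ by at most $\gamma(r-2r_0)$.
- Balls from distinct times less than $L$ apart are at distance at least $\sqrt d/2-2r_0\ge\sqrt d/4$. Their values differ by at most $\beta/C_4\le\gamma\sqrt d/4$, for large $C_4$.
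- Each ball is at distance at least $r/\sqrt2-r_0\ge\beta/\gamma$ from the origin.

Thus $\phi$ is well defined and $\gamma$-Lipschitz. Extend it by Kirszbraun's theorem and project its values onto the ball of radius $B$. This preserves the prescribed values and ensures (7).

*Step IV: Evaluation.* At successful times, $\phi(x_k)=b_k$. Hence $\mathbb E|\Phi-b|^2=o(1)\,Td$. Also
$$|b|^2/T\ge\beta^2(1-CL/\ell-\ell/T)\ge\beta^2(1-C\sqrt\gamma).$$
The blocks are independent. Each contributes to $\mathbb Ee^{\langle b^\circ,b^{\circ\circ}\rangle}$ a factor of at most
$$e^{\beta^2\ell}/N_1+e^{\epsilon\beta^2\ell}\le2e^{\epsilon\beta^2\ell}.$$
Lemma 3 now gives
$$\Pi_T^{\rm ind}\ge\tfrac12\beta^2(1-C\sqrt\gamma)-o(1)\,d\ge\tfrac14\gamma^2\delta(T)^2-C\gamma^{5/2}d.\qquad∎$$

## Appendix D. Proof of Theorem 4

Use the i.i.d. mode, with $\Xi$ constant. Let $\bar x$ be the mean of $X_L$ at independent standard Gaussian inputs. For a word $\boldsymbol\omega$ of $L$ letters, define
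$$y(\boldsymbol\omega)=X_L\big(\xi(\omega_1),\dots,\xi(\omega_L)\big),\qquad u(\boldsymbol\omega)=X_L\big(\xi'(\omega_1),\dots,\xi'(\omega_L)\big)-\bar x.$$
By (2), $\gamma|u(\boldsymbol\omega)|\le B$. Call a word *proper* if its letters have distinct matrix indices. There are at most $(2d^2T)^L$ words, and a uniform word is proper with probability at least $1-L^2/(dT)$.

*Step I: The shadow map nearly preserves distances.* For a proper word, $y$ and $u$ are $C$-Lipschitz functions of the scaled matrices. For two proper words, the distances $|y-\tilde y|$ and $|u-\tilde u|$ have the same law. Radial coupling gives $|\mathbb Ey-\bar x|\le C$, so (1) yields $\mathbb E|u|\le\mathbb E|y|+C$.

By (1) and a union bound, all proper words satisfy
$$|u-\tilde u|\le|y-\tilde y|+\gamma^2\sqrt d,\qquad |u|\le|y|+\gamma^2\sqrt d,\tag{14}$$
except with probability at most $C(2d^2T)^{2L}e^{-c\gamma^4d}$. This is $o(1)$, because $\log T\le\gamma^5d$ and $\gamma L$ is small. If (14) fails, set $\phi=0$.

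*Step II: Extension.* Suppose (14) holds, and add the pair $(y,u)=(0,0)$. Choose a maximal subfamily that contains this pair and whose $y$-values are pairwise at least $\gamma\sqrt d$ apart. On this subfamily, $y\mapsto u/(1+\gamma)$ is 1-Lipschitz. Let $\psi$ be a Kirszbraun extension.

For every proper word there is a chosen pair $(y^*,u^*)$ with $|y-y^*|\le\gamma\sqrt d$. By (14),
$$|\psi(y)-u|\le|y-y^*|+\gamma|u^*|+|u^*-u|\le C\gamma\sqrt d.$$
Let $\phi$ be $\gamma\psi$ followed by projection onto the ball of radius $B$. It is admissible and obeys (7). It also satisfies $|\phi(y)-\gamma u|\le C\gamma^2\sqrt d$ for every proper word.

*Step III: Evaluation.* For $k\ge L$, put
$$b_k=\gamma\big(X_L(\zeta'_{k-L},\dots,\zeta'_{k-1})-\bar x\big),$$
and put $b_k=0$ for $k<L$. Let $u_k$ be the value of $u$ at the word preceding time $k$. Then $\|b_k-\gamma u_k\|_2\le C\gamma\eta\sqrt d$.

By (8) and Step II, $\|\phi(x_k)-\gamma u_k\|_2\le C\gamma^2\sqrt d$. Here improper words and the failure of (14) have probability $o(1)$, and on those events the difference is at most $2B$. For a proper word, $u+\bar x$ has law $\rho$. So (9) gives $\|u_k\|_2\ge\sqrt{\operatorname{tr}\Lambda}-C\gamma\sqrt d$. Since $L/T=o(1)$, we conclude that
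$$\mathbb E|\Phi-b|^2\le C\gamma^4dT,\qquad\mathbb E|\Phi|^2\ge T(\gamma^2\operatorname{tr}\Lambda-C\gamma^3d).$$

By (2), $b^\circ$ is a centered, $C\gamma$-Lipschitz function of a standard Gaussian vector. Thus (1) gives $\mathbb Ee^{\langle b^\circ,z\rangle}\le e^{\kappa|z|^2/2}$ for all $z$, with $\kappa=C\gamma^2$. For an independent standard Gaussian $Z\in\mathbb R^{dT}$,
$$\mathbb Ee^{\langle b^\circ,b^{\circ\circ}\rangle}\le\mathbb Ee^{\kappa|b^{\circ\circ}|^2/2}=\mathbb Ee^{\sqrt\kappa\langle b^{\circ\circ},Z\rangle}\le\mathbb Ee^{\kappa^2|Z|^2/2}=(1-\kappa^2)^{-dT/2}\le e^{C\gamma^4dT}.$$
Lemma 3 completes the proof. ∎

## Appendix E. Proof of Proposition 1

Work in an eigenbasis of $\Lambda$, and let $n=2\lfloor T/2\rfloor$.

*Lower bound.* Take the pair in (4), and let $t_i$ be the correlation of its $i$th coordinates. The coordinates of $X$ are independent Gaussians, so
$$\log T\ge I(X;X')\ge\sum_iI(X^i;X'^i)\ge-\tfrac12\sum_i\log(1-t_i^2).$$
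Also $\delta(T)^2=2\sum_i\lambda_i(1-t_i)$. Replacing negative $t_i$ by zero shows that $\delta(T)^2\ge\Delta(T)$.

*Upper bound.* Take the Gaussian coupling whose coordinate correlations attain $\Delta(T)$. Let $\kappa(x,x')$ be its density relative to $\mu\otimes\mu$. Under this coupling, $\log\kappa$ has mean at most $\log T$ and variance $\sum_it_i^2\le d$. Put $N=\lceil Te^{2\sqrt d}\rceil$. By Chebyshev's inequality and (1), the set
$$G=\{\kappa\le N,\ |x-x'|\le\sqrt{\Delta(T)}+C\}$$
has probability at least $1/2$ under the coupling.

Draw independent samples $Z_1,\dots,Z_N,Z_1',\dots,Z_N'$ from $\mu$. Given these, join $Z_i$ to $Z_j'$ independently with probability $(\kappa\mathbf 1_G)(Z_i,Z_j')/(4N)$. The expected number of edges is at least $N/8$. Given an edge and its endpoints, each endpoint has on average at most $1/4$ other edges. So the expected number of isolated edges is at least $N/16$.

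There are never more than $N$ isolated edges. With probability at least $1/32$, there are therefore at least $N/32\ge n/2$ of them. In that case some $n$ of the samples have $M\le\sqrt{\Delta(T)}+C$. Since $e^{-4}<1/32$, Lemma 1 ii) with $u=4$ gives
$$\delta(T)\le\sqrt{\Delta(T)}+C\sqrt{\log(2eN/n)}\le\sqrt{\Delta(T)}+Cd^{1/4}.\qquad∎$$

## Appendix F. Proof of Proposition 2

Let $L'$ be the least integer with $((1+a)/2)^{L'}\le1/d$. Let $X_\phi$ be the state of the true system after $L'$ Gaussian inputs, and put $Z_\phi=(X_\phi,\phi(X_\phi)/\gamma)$. This is a $C$-Lipschitz map from $\mathbb R^{L'd}$ to $\mathbb R^{2d}$, so its Jacobian has squared Frobenius norm at most $Cd$.

If $Z_{\phi,j}$ is the Hermite component of degree $j$, then $\sum_jj\|Z_{\phi,j}\|_2^2=\mathbb E|\nabla Z_\phi|^2$. The components of degree at least $m$ therefore have total squared norm at most $Cd/m$.

The remaining part lies in a ball of radius $C\sqrt d$ in a space of dimension at most $2d(L'd+1)^{m-1}\le2d^{2m-1}$. Cover this ball by at most $\exp(d^{2m})$ unit balls, and choose one admissible representative for each ball that is occupied. Every $\phi$ then has a representative $g$ with $\|Z_\phi-Z_g\|_2\le C\sqrt{d/m}$. Consequently,
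$$\|\phi(X_\phi)-g(X_\phi)\|_2\le\|\phi(X_\phi)-g(X_g)\|_2+\gamma\|X_g-X_\phi\|_2\le C\gamma\sqrt{d/m}.$$

For $k\ge L'$, the state $x_k$ is within $C$ in $L^2$ of $X_\phi(w_{k-L'},\dots,w_{k-1})$. Hence $\mathbb E|\phi(x_k)-g(x_k)|^2\le C\gamma^2d/m$. Each of the first $L'$ steps contributes at most $C\gamma^2d$. The uniform mixture of the representatives' trajectory densities thus has excess loss at most
$$\frac1{2T}\sum_k\mathbb E|\phi(x_k)-g(x_k)|^2+\frac{d^{2m}}T\le\frac{C\gamma^2d}m+1.\qquad∎$$
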